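# Agreement and Speculation in an Uncertain World

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individuals who start with similar opinions about an asset, and who expect to end up agreeing, would seem to have little to speculate on. We examine this presumption in the model of Acemoglu, Chernozhukov and Yildiz, where two Bayesians have vanishing doubts about the distribution of public signals. We let a claim on a binary state be resold after every signal, with risk neutrality, no short sales, no discounting and an unbounded horizon. (1) In the symmetric two-signal model, with regularly or rapidly varying tails, we compute the limit of the price as doubts vanish. It equals the price under certainty if and only if there is asymptotic agreement. (2) With four or more signals, for almost every pair of sufficiently close models, there are normally distributed doubts under which asymptotic learning and agreement hold, yet the price converges to the largest payoff of the asset after every history. The same happens on an open set of models with three signals. (3) If the prior on the state is common and the models are close, the individuals in these economies expect nearly identical posteriors at all dates, and any fixed number of resales produces almost no premium.

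Keywords: asymptotic agreement, Bayesian learning, resale, speculative bubbles.

JEL Classification: C11, D83, D84, G12.

## 1 Introduction

Learning is usually thought to discipline speculation. Harrison and Kreps (1978) showed that an asset can sell for more than anyone thinks it is worth, because its owner expects to pass it on to someone who has become more optimistic. But if traders begin with similar views, see the same evidence and expect that evidence to bring them together, the option to resell should be worth little.

Acemoglu, Chernozhukov and Yildiz (2006, 2016), henceforth ACY, question whether evidence does bring people together. Their individuals are almost, but not completely, sure of the signal distribution in each state. Under this *approximate certainty*, thick-tailed doubts destroy asymptotic agreement in their two-signal model, while thin-tailed doubts, such as normal ones, preserve it. In their asset market (2006, Section 4.3), trade takes place either before all signals or after all of them.

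In this paper we open that market after every signal and ask: *when vanishing doubt is harmless for agreement, is it also harmless for prices?* The asset pays 1 in state $A$ and 0 in state $B$. The answer depends on the number of signal values.

1. In ACY's symmetric two-signal model, it is. If $Q$ is the price under certainty, the price under approximate certainty converges to $Q+(1-Q)\kappa$. Here $\kappa$ is an explicit function of the tail index, and it vanishes exactly when there is asymptotic agreement.

2. With three or more signals, it need not be. There are normal doubts, of the same shape for both individuals and both states, under which asymptotic learning and agreement hold and the price nevertheless converges to 1 after every history. With at least four signals, such doubts exist for almost every pair of sufficiently close models.

3. This bubble requires long chains of resale. Suppose both individuals give state $A$ probability one percent and their models are close enough. Then the price is about one percent under certainty, and it is about one percent if the number of resales is capped in advance. Both individuals also expect their posteriors to stay close forever. With unrestricted resale the price is nearly 1.

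The intuition is clearest when signals are price moves and the asset is a bet on volatility. Suppose the individuals disagree slightly about the trend, and each is more confident of the trend than of the volatility. Individual 1 expects that individual 2, confronted with the "wrong" trend, will ascribe it to noise and overestimate volatility a little. Individual 2 will then expect data with this higher volatility and with his own trend, and will price the asset by anticipating how individual 1 reads those data. Each round of this reasoning raises volatility. Nobody initially expects the later rounds to occur, but today's price capitalizes all of them. With two signals the mean of a distribution determines its variance, so this ratchet has no room to operate.

Apart from ACY, the closest work is Morris (1996), who introduced Bayesian learning into the Harrison–Kreps market. With binary dividends, he tied the speculative premium to the absence of a likelihood-ratio ranking of priors and showed that it dies out as data accumulate. Werner (2017, 2026) gives general conditions for such bubbles and studies their long-run behavior in light of the merging of opinions (Blackwell and Dubins, 1962). These results concern the existence and persistence of a premium for given priors. Ours concern its size as priors approach certainty. In each of our economies with uncertainty, the two priors are mutually absolutely continuous, so opinions about future signals do merge.

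That iterated expectations can magnify small differences in beliefs is a familiar idea; see Morris, Postlewaite and Shin (1995), Han and Kyle (2018) and Golub and Morris (2020). In the last of these, a slight expectation that others are more optimistic drives valuations to the top of their range. Those models rely on private information, while Steiner and Stewart (2015) obtain large distortions from coarse reasoning. Here all information is public, updating is Bayesian, and the chain of optimism is produced by learning. Our argument also draws on Berk's (1966) insight that a misspecified posterior settles on the best fit in the Kullback–Leibler sense.

Section 2 describes the market and solves the two-signal case. Section 3 treats three or more signals, and Section 4 concludes. The Appendix contains the remaining proofs.

## 2 The Market and the Two-Signal Model

### 2.1 Environment

The state is $\theta\in\{A,B\}$. Two individuals, $i=1,2$, observe signals $s_1,s_2,\dots$ in $\{1,\dots,L\}$. Let $\Delta$ be the simplex of signal distributions and $\Delta^\circ$ its relative interior. Given $\theta$ and $p\in\Delta$, signals are i.i.d. with law $p$. Individual $i$ gives probability $\pi^i\in(0,1)$ to $A$.

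A *model* is a pair $\hat p^i=(\hat p^i_A,\hat p^i_B)$ of distinct points of $\Delta^\circ$. Under *certainty*, $i$ is sure that $p=\hat p^i_\theta$ in state $\theta$. Under *approximate certainty*, as in ACY, his density for $p$ in state $\theta$ is

$$f^i_{\theta,m}(p)=c^i_{\theta,m}\,f\big(m(p-\hat p^i_\theta)\big),\qquad m=1,2,\dots$$

The *determining density* $f$ is a positive continuous probability density on $\{x\in\mathbb R^L:\sum_l x_l=0\}$, and $c^i_{\theta,m}$ is a normalizing constant. As $m\to\infty$, beliefs converge weakly to those under certainty, and $c^i_{A,m}/c^i_{B,m}\to1$.

For a finite history $h$, let $\rho(h)$ be the empirical distribution of its signals. We write $h_n$ for the first $n$ signals and $\rho_n=\rho(h_n)$. Let $\mu^i_h$ be $i$'s posterior on $p$, let $q^i(h)=\int p\,d\mu^i_h$ be his forecast of the next signal, and let $\phi^i(h)$ be his posterior probability of $A$. We suppress their dependence on $m$. At each fixed $h$, all three converge to their counterparts under certainty. For finite $m$,

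$$\phi^i(h)=\int\psi^i_m\,d\mu^i_h,\qquad\text{where}\qquad \psi^i_m(p)\equiv\frac{\pi^if^i_{A,m}(p)}{\pi^if^i_{A,m}(p)+(1-\pi^i)f^i_{B,m}(p)}.$$

Let $D(\rho\|p)=\sum_l\rho_l\log(\rho_l/p_l)$. In the Euclidean norm,

$$\tfrac12\|\rho-p\|^2\le D(\rho\|p)\le\|\rho-p\|^2/\min_lp_l. \tag{1}$$

The likelihood of $n$ signals with frequency $\rho$ is proportional to $e^{-nD(\rho\|p)}$. Suppose such signals update a belief $\mu$ to $\mu'$, and $D(\rho\|p')\ge D(\rho\|p)+\gamma$ for all $p\in E$ and $p'\in E'$. Then

$$\mu'(E')\le e^{-n\gamma}\mu(E')/\mu(E). \tag{2}$$

For fixed $m$, (1) and (2) imply that $\phi^i(h_n)-\psi^i_m(\rho_n)\to0$, uniformly for $\rho_n$ in a compact subset of $\Delta^\circ$. Thus $\psi^i_m(p)$ is ACY's asymptotic posterior. We say that there is *asymptotic learning and agreement* if, for all $i,j$ and $\epsilon>0$,

$$\lim_{m\to\infty}{\Pr}^i\big(|\psi^j_m(p)-\mathbf 1_{\theta=A}|>\epsilon\big)=0.$$

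### 2.2 Prices with Resale

An asset pays $\mathbf 1_{\theta=A}$ after date $T$ and is traded competitively at dates $0,\dots,T$. Individuals are risk neutral, do not discount and cannot sell short. As in Harrison and Kreps (1978), the price is the highest willingness to pay:

$$P^T(h_T)=\max_i\phi^i(h_T),\qquad P^T(h_n)=\max_i\sum_lq^i_l(h_n)P^T(h_n,l)\quad(n<T).$$

Since $\phi^i$ is a martingale for $i$, we have $\max_i\phi^i\le P^T\le1$. Hence $P^T$ increases with $T$ to a limit $P$, which we call the *price*. It is a supermartingale for both individuals. By backward induction, it is the smallest function with this property that dominates $\phi^1$ and $\phi^2$.

A *plan* $\sigma$ names a holder of the asset at each history. Under $\Pr^\sigma$, each signal is drawn from the forecast of the current holder. Dynamic programming gives, for every $N$ at least the length of $h$,

$$P(h)=\max_\sigma\mathbb E^\sigma[P(h_N)\mid h]=\lim_{T\to\infty}\max_\sigma\mathbb E^\sigma\big[\max_i\phi^i(h_T)\mid h\big]. \tag{3}$$

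We write $P_m$ for the price under approximate certainty and $Q$ for the price under certainty, omitting the argument at the initial history. Under certainty, similar views do imply a small premium.

**Lemma 1** *If $\pi^1=\pi^2=\pi$, then $Q\to\pi$ as $\hat p^2\to\hat p^1$.*

The proof is in the Appendix.

### 2.3 Prices and Agreement with Two Signals

Let $L=2$ and identify $p$ with the probability of signal 1. Following ACY, take $\hat p^i_A=p^i$ and $\hat p^i_B=1-p^i$, with $p^i\in(1/2,1)$.

**Assumption 1** *The density $f$ is symmetric and eventually decreasing, and for some $\alpha\in[1,\infty]$ we have $\lim_{t\to\infty}f(t)/f(\lambda t)=\lambda^\alpha$ for all $\lambda\in(0,1)$.*

Finite $\alpha$ corresponds to regularly varying tails, where integrability forces $\alpha\geq 1$. The case $\alpha=\infty$, with $\lambda^\infty=0$, corresponds to rapidly varying tails. Define

$$r=\left(\frac{|p^1-p^2|}{p^1+p^2-1}\right)^{\alpha},\qquad \bar\pi=\max\{\pi^1,\pi^2\},\qquad \kappa=\frac{\bar\pi r}{\bar\pi r+1-\bar\pi}.$$

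The number $r$ is the tail ratio $\tilde R$ in Theorem 5 of ACY (2006).

**Theorem 1** *In the symmetric two-signal model, suppose Assumption 1 holds. Then $Q<1$ and*

$$\lim_{m\to\infty}P_m=Q+(1-Q)\kappa.$$

*In particular, $P_m\to Q$ if and only if there is asymptotic learning and agreement.*

Since $\alpha\ge1$, the jump $(1-Q)\kappa$ is at most of order $|p^1-p^2|$, whatever $f$ may be.

The main step is to show that resale cannot carry the signal frequency beyond the range that the two models predict. Let $J$ be the closed interval with endpoints $1-p^1$ and $1-p^2$, and let $J_\gamma$ be its closed $\gamma$-neighborhood. Fix $\gamma>0$ with $J_{4\gamma}\subset(0,1/2)$.

**Lemma 2** *Start from a history of length $N$ with frequency in $J_\gamma$. The $\Pr^\sigma$-probability that the frequency ever leaves $J_{2\gamma}$ tends to 0 as $N\to\infty$, uniformly in the history, the plan and $m$.*

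**Proof.** Below, $C$ denotes constants independent of $m$ and of the history. Since $f$ is positive, continuous, symmetric and eventually decreasing, $f(t)\le Cf(t')$ whenever $|t'|\le|t|$. Individual $i$'s prior density of $p$ is proportional to

$$g(p)=\pi^if(m(p-p^i))+(1-\pi^i)f(m(p-1+p^i)).$$

Consider a history of length $n$ and frequency $\rho\in J_{2\gamma}$, with $e\equiv n^{-1/3}<\gamma$.

First suppose $\rho\ge\max J$. Let $E=[\rho,\rho+e]$ and $E'=[\rho+2e,1-\rho-e]$. Each $p'\in E'$ is at least as far from both $p^i$ and $1-p^i$ as any $p\in E$ is from $1-p^i$. So $g(p')\le Cg(p)$. Moreover,

$$D(\rho\|p')-D(\rho\|p)=\int_p^{p'}\frac{t-\rho}{t(1-t)}\,dt\ge6e^2.$$

By (2), the posterior mass of $E'$ is at most $Cn^{1/3}\exp(-6n^{1/3})$. Any point $p'$ to the right of $E'$ is at least $1/2+\gamma$. It satisfies $g(p')\le Cg(1-p')$, and its likelihood is at most $\exp(-16\gamma^2n)$ times that of $1-p'$. These points therefore have posterior mass at most $C\exp(-16\gamma^2n)$. It follows that $q^i\le\rho+3n^{-1/3}$ for large $n$, uniformly in $m$.

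Next suppose $\rho\le\min J$. Take $E=[\rho-e,\rho]$ and $E'=[0,\rho-2e]$. Points of $E'$ are farther from each center than points of $E$ are, so the same comparison gives $q^i\ge\rho-3n^{-1/3}$.

Now let $q_n$ be the holder's forecast at date $n$, and write

$$\rho_{n+1}-\rho_n=\frac{q_n-\rho_n}{n+1}+\frac{\mathbf 1_{s_{n+1}=1}-q_n}{n+1}.$$

The second terms are martingale differences whose variances, from date $N$ on, sum to at most $1/N$. By the maximal inequality, with probability at least $1-64/(\gamma^2N)$ their sum over every interval of dates is at most $\gamma/4$ in absolute value.

To leave $J_{2\gamma}$, the frequency must move outward by more than $\gamma$ after its last visit to $J_\gamma$ before the exit. For large $N$, the forecast bounds apply throughout this passage. The first terms then contribute at most $\sum_{n\ge N}3n^{-4/3}<\gamma/2$ in the outward direction. So there is no exit on the event above. ■

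The corresponding facts under certainty are proved in the Appendix.

**Lemma 3** *Under certainty, $Q<1$. As $N\to\infty$, $\Pr^\sigma(\rho_N\in J_\gamma\cup(1-J_\gamma))\to1$ uniformly in $\sigma$, and $Q(h_N)\to0$ uniformly over histories with $\rho_N\in J_\gamma$.*

**Proof of Theorem 1.** For large $t$, we have $f(t)\le f(t')$ whenever $|t'|\le t$. Bracketing $\lambda$ by a finite grid therefore shows that the convergence in Assumption 1 is uniform on $[0,\lambda_0]$ for each $\lambda_0<1$. Hence $\psi^i_m$ converges, uniformly on compact sets that exclude $1/2$, to the function $\psi^i$ with odds

$$\frac{\psi^i(p)}{1-\psi^i(p)}=\frac{\pi^i}{1-\pi^i}\left(\frac{|p-1+p^i|}{|p-p^i|}\right)^{\alpha}.$$

On $J$, the last factor is largest at $p=1-p^j$, $j\ne i$, where it equals $r$. Thus $\max_i\max_J\psi^i=\kappa$. The formula also shows that there is asymptotic learning and agreement if and only if $r=0$.

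Fix $\epsilon>0$, and choose $\gamma$ so that $\psi^1,\psi^2\le\kappa+\epsilon$ on $J_{2\gamma}$. Call a history of length $N$ *bad* if its frequency is in $J_\gamma$, and *good* if it is in $1-J_\gamma$. Take $N$ so large that the errors in Lemmas 2 and 3 are below $\epsilon$. Require also that, under certainty, both posteriors are below $\epsilon$ at bad histories and above $1-\epsilon$ at good ones.

At a good history $h$, both $Q(h)$ and $\liminf_mP_m(h)$ are at least $1-\epsilon$. At a bad history, $Q(h)\le\epsilon$, and (3) and Lemma 2 give $\limsup_mP_m(h)\le\kappa+2\epsilon$. For a lower bound at a bad history, let $\pi^i=\bar\pi$, and let $j\ne i$ hold the asset and sell it to $i$ at the end. This gives

$$\liminf_mP_m(h)\ge\liminf_m\int\psi^i_m\,d\mu^j_h\ge(1-\epsilon)\psi^i(1-p^j)=(1-\epsilon)\kappa.$$

Let $a=\max_\sigma\Pr^\sigma(h_N\text{ is good})$ under certainty. Up to date $N$ there are finitely many histories and plans, and forecasts converge as $m\to\infty$. By (3), $|Q-a|\le2\epsilon$, and every limit point of $P_m$ is within $3\epsilon$ of $\kappa+(1-\kappa)a$. Letting $\epsilon\to0$ gives the formula. The last assertion follows because $Q<1$. ■

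Intuitively, thick tails put a floor $\kappa$ under the price. An owner who has become sure of $B$ still expects that the other individual will eventually be surprised by the data and pay $\kappa$. Resale adds nothing beyond this floor and the speculation already present under certainty.

## 3 Three or More Signals

### 3.1 Maximal Bubbles with Asymptotic Agreement

Our main result is that the link between prices and agreement breaks once $L\ge3$. Write $w=\hat p^1_A-\hat p^1_B$.

**Theorem 2** *Fix $\pi^1,\pi^2$ and a model $\hat p^1$. Consider either of the following cases.*

*(a) $L\ge4$, the likelihood ratios $\hat p^1_{A,l}/\hat p^1_{B,l}$ are distinct, and $\hat p^2$ lies outside a certain set of Lebesgue measure zero.*

*(b) $L=3$, two coordinates of $w$ are positive, and $\hat p^2_\theta=\hat p^1_\theta+d$ for both $\theta$, where $d$ is not a multiple of $w$.*

*If $\hat p^2$ is sufficiently close to $\hat p^1$, there is a centered normal determining density $f$ such that*

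1. *there is asymptotic learning and agreement;*
2. *$\lim_{m\to\infty}P_m(h)=1$ at every history $h$.*

*For this $f$, both conclusions persist under small perturbations of the two models.*

Part 2 covers histories after which both individuals are all but sure that the asset is worthless. In case (b), the individuals agree about the effect of the state on the signals and disagree about the baseline. If $L=3$ and two coordinates of $w$ are negative, the theorem applies to the claim on $B$ instead.

**Example 1** *(A bet on volatility)* The signals are down, flat and up. The probability of a move is $v_A$ in state $A$ and $v_B<v_A$ in state $B$. Individual 1 thinks up and down are equally likely. Individual 2 thinks the probability of up exceeds that of down by a small $c>0$. This is case (b).

Suppose each refits the probability of a move while keeping his view of the trend. Facing balanced data with move frequency $v$, individual 2 chooses $v'$ to maximize $\frac v2\log(v'^2-c^2)+(1-v)\log(1-v')$. The first-order condition is

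$$v'(v'-v)=(1-v)c^2,$$

so $v'>v$. Facing data drawn from this fitted distribution, individual 1 simply adopts $v'$. Repeating the two steps drives $v$ to 1, which both individuals read as evidence for $A$.

### 3.2 The Ratchet

To prove Theorem 2, we first generalize the example. Suppose a vector $\xi\in\mathbb R^L$, which plays the role of the trend, satisfies

$$\xi\cdot\hat p^i_A=\xi\cdot\hat p^i_B=c_i\quad(i=1,2),\qquad c_1\ne c_2. \tag{4}$$

Call signal $l$ *extreme* if $\xi_l$ is the largest or smallest coordinate of $\xi$, and *intermediate* otherwise. Let $\Gamma_i=\{p\in\Delta:\xi\cdot p=c_i\}$. For $p\in\Delta^\circ$, let $\Pi_ip\in\Delta^\circ$ be the unique minimizer of $D(p\|\cdot)$ on $\Gamma_i$.

**Lemma 4** *For every $p\in\Gamma_1\cap\Delta^\circ$, the probability of each intermediate signal under $(\Pi_1\Pi_2)^kp$ tends to 0 as $k\to\infty$.*

**Proof.** Let $\Delta^*$ be the set of distributions that give positive probability to every extreme signal. Note that $\min_l\xi_l<c_i<\max_l\xi_l$. For $p\in\Delta^*$, the function

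$$\lambda\mapsto\sum_l\frac{p_l(\xi_l-c_i)}{1+\lambda(\xi_l-c_i)}$$

decreases strictly from $+\infty$ to $-\infty$ on the interval where all denominators are positive. Its root $\lambda$ is continuous in $p$ and has the sign of $\xi\cdot p-c_i$. The vector with coordinates $p_l/(1+\lambda(\xi_l-c_i))$ belongs to $\Gamma_i$. For interior $p$ it satisfies the Lagrange conditions, and so equals $\Pi_ip$. (This is the empirical likelihood formula of Owen, 1988.) The formula extends $\Pi_i$ continuously to $\Delta^*$.

Take $p\in\Gamma_1\cap\Delta^*$ and let $p'=\Pi_1\Pi_2p$. The two multipliers have the signs of $c_1-c_2$ and $c_2-c_1$. Hence $p'_l=p_l/G(\xi_l)$, where $G$ is a quadratic that is positive at each $\xi_l$ and has leading coefficient $-a<0$. Since $p$ and $p'$ both lie in $\Gamma_1$, they give the same expectation to affine functions of $\xi$. Therefore

$$a\sum_l(p'_l-p_l)\xi_l^2=\sum_l(p'_l-p_l)\big(1-G(\xi_l)\big)=\sum_lp_l\frac{(1-G(\xi_l))^2}{G(\xi_l)}\ge0. \tag{5}$$

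The inequality is strict if $p$ gives positive probability to an intermediate signal, because $1-G$ has at most two roots.

Next, extreme signals cannot lose probability. Suppose $1-G$ were negative at $\max_l\xi_l$, and let $u$ be its smaller root. Then $(p'_l-p_l)(\xi_l-u)\le0$ for all $l$, strictly so where $\xi_l$ is largest. But these terms sum to zero. The argument for $\min_l\xi_l$ is symmetric.

The iterates thus remain in a compact subset of $\Gamma_1\cap\Delta^*$. By (5), the second moment of $\xi$ is nondecreasing along them. It is bounded, so its increments tend to zero. By continuity, the increment is zero at every limit point, so no limit point gives positive probability to an intermediate signal. ■

We now show that normal doubts make individuals compute these projections over a long stretch of time. Let $V$ be a positive definite quadratic form, let $M>0$, and take

$$f(x)\propto\exp\big(-V(x)-M(\xi\cdot x)^2\big). \tag{6}$$

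By (4), the term in $M$ cancels from the asymptotic odds:

$$\frac{\psi^i_m(p)}{1-\psi^i_m(p)}=\frac{\pi^ic^i_{A,m}}{(1-\pi^i)c^i_{B,m}}\,e^{m^2Y^i(p)},\qquad Y^i(p)\equiv V(p-\hat p^i_B)-V(p-\hat p^i_A). \tag{7}$$

Raising $M$ makes individuals more confident about the trend without affecting asymptotic agreement.

**Lemma 5** *Fix $i$, a point $z\in\Delta^\circ$ and a neighborhood $S$ of $\Pi_iz$. There are a neighborhood $U$ of $z$ and a number $\bar t$ with the following property. For each integer $t\ge\bar t$ and all sufficiently large $M$, we have $\mu^i_h(S)\to1$ as $m\to\infty$, uniformly over histories of length $tm^2$ with frequency in $U$.*

**Proof.** Let $y=\Pi_iz$, and take $S$ to be open. The function $D$ is jointly lower semicontinuous, and it is continuous at $(z,y)$. Since $y$ is the unique minimizer on $\Gamma_i$, compactness yields $\gamma,\zeta>0$ and a compact neighborhood $U$ of $z$ such that

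$$D(\rho\|p)\ge D(\rho\|y)+\gamma\quad\text{whenever }\rho\in U,\ p\notin S,\ |\xi\cdot p-c_i|\le\zeta.$$

Given $\theta$, the posterior density of $p$ is proportional to $e^{-m^2I(p)}$, where

$$I(p)=tD(\rho\|p)+V(p-\hat p^i_\theta)+M(\xi\cdot p-c_i)^2.$$

Let $\bar V=\max_{p,p'\in\Delta}V(p-p')$ and $\bar t=(\bar V+2)/\gamma$. For $t\ge\bar t$, take $M$ with $M\zeta^2\ge t\max_{\rho\in U}D(\rho\|y)+\bar V+2$. Then $I\ge tD(\rho\|y)+\bar V+2$ everywhere outside $S$. On a small ball around $y$, which does not depend on $\rho$ or $m$, we have $I\le tD(\rho\|y)+\bar V+1$. So in either state the posterior mass outside $S$ is $O(e^{-m^2})$. ■

**Proposition 1** *Suppose (4) holds, and $Y^1(z)>0$ for every $z\in\Delta$ that vanishes on the intermediate signals. If $f$ is given by (6) with $M$ sufficiently large, then $P_m(h)\to1$ at every history $h$.*

**Proof.** Let $i(k)=2$ for odd $k$ and $i(k)=1$ for even $k$. Define $z_0=\hat p^1_B$ and $z_k=\Pi_{i(k)}z_{k-1}$. By Lemma 4, there is an even $K\ge2$ with $Y^1(z_K)>0$. Write $S(z,\delta)$ for the closed ball in $\Delta$ with center $z$ and radius $\delta$.

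We choose neighborhoods first, dates second and $M$ last. Let $S_K$ be a closed ball around $z_K$ on which $Y^1>0$. For $k=K,\dots,1$, apply Lemma 5 to $i(k)$, $z_{k-1}$ and $S_k$ to obtain $U_{k-1}$ and $\bar t_k$. Then pick $\delta_{k-1}>0$ with $S(z_{k-1},3\delta_{k-1})\subset U_{k-1}$, and set $S_{k-1}=S(z_{k-1},\delta_{k-1})$. Next choose integers $t_1<\dots<t_K$ with $t_k\ge\bar t_k$ for all $k$ and $2t_k/t_{k+1}\le\delta_k$ for $k<K$. Finally, take $M$ large enough for all $K$ applications of Lemma 5.

Let $\mathcal H_k$ be the set of histories of length $t_km^2$ with frequency in $U_{k-1}$. We show by downward induction that $P_m\to1$ uniformly on $\mathcal H_k$. On $\mathcal H_K$, Lemma 5 and (7) give

$$P_m(h)\ge\phi^1(h)\ge\mu^1_h(S_K)\min_{S_K}\psi^1_m\to1.$$

Now let $k<K$ and $h\in\mathcal H_k$. By Lemma 5 and Chebyshev's inequality, individual $i(k)$ gives probability tending to 1, uniformly in $h$, to the following event: $p\in S_k$, and the next $(t_{k+1}-t_k)m^2$ signals have frequency within $\delta_k$ of $p$. The earlier signals shift the overall frequency by at most $2t_k/t_{k+1}\le\delta_k$. On this event, the history at date $t_{k+1}m^2$ therefore belongs to $\mathcal H_{k+1}$. Since $P_m$ is a nonnegative supermartingale for $i(k)$, the claim passes from $k+1$ to $k$.

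Finally, fix any $h$ and consider individual 1's belief at $h$ about date $n=t_1m^2$. In state $\theta$, $\rho_n\to\hat p^1_\theta$ in probability as $m\to\infty$. In state $B$, then, $h_n\in\mathcal H_1$ with probability tending to 1. Moreover, $\rho_n$ provides a consistent estimate of $\theta$, and $\phi^1(h_n)$ is the best mean-square predictor of $\mathbf 1_{\theta=A}$. So $\phi^1(h_n)\to1$ in probability in state $A$. In both states $P_m(h_n)\to1$ in probability, and $P_m(h)\ge\mathbb E^1[P_m(h_n)\mid h]\to1$. ■

**Proof of Theorem 2.** Let $o=(\hat p^1_A+\hat p^1_B)/2$. We construct $\xi$ satisfying (4), and a vector $\eta$ supported on the intermediate signals with

$$\eta\cdot w=1,\qquad\eta\cdot o<0. \tag{8}$$

In case (b), label the signals so that $w_1,w_3>0>w_2$, and let $\xi=(-w_3,0,w_1)$. Among vectors whose coordinates sum to zero, $\xi$ is orthogonal exactly to the multiples of $w$. So (4) holds. Signal 2 is intermediate, and $\eta=(0,1/w_2,0)$ satisfies (8).

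In case (a), let $w'=\hat p^2_A-\hat p^2_B$ and $d=\hat p^2_B-\hat p^1_B$, and let $e_l$ denote the unit vectors. At most one coordinate of $w$ vanishes, so $w$ is not a multiple of any $e_l-e_{l'}$. Since $L-1\ge3$, for almost every $\hat p^2$ the span of $w$ and $w'$ contains neither $d$ nor any $e_l-e_{l'}$ with $l\ne l'$. A generic $\xi$ orthogonal to this span then satisfies (4) and has distinct coordinates. So there are at least two intermediate signals, $l$ and $l'$. Their likelihood ratios differ, which makes $(w_l,w_{l'})$ and $(o_l,o_{l'})$ linearly independent. Let $\eta$ be the vector supported on $\{l,l'\}$ with $\eta\cdot w=1$ and $\eta\cdot o=-1$.

In both cases, set

$$V(x)=(\eta\cdot x)^2+\|x-(\eta\cdot x)w\|^2.$$

This form is positive definite, and $Y^1(p)=2\eta\cdot(p-o)$. If $z$ vanishes on the intermediate signals, then $Y^1(z)=-2\eta\cdot o>0$. Proposition 1 gives Part 2.

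For Part 1, note that $Y^1(\hat p^1_A)=1$ and $Y^1(\hat p^1_B)=-1$. The vector $\eta$ belongs to a finite set determined by $\hat p^1$, and for each such $\eta$, $Y^2\to Y^1$ uniformly as $\hat p^2\to\hat p^1$. So there are closed balls $O_\theta$ around $\hat p^1_\theta$, depending only on $\hat p^1$, with the following property. For all $\hat p^2$ near $\hat p^1$, the point $\hat p^2_\theta$ is interior to $O_\theta$, and both $Y^i$ exceed $1/2$ on $O_A$ and are below $-1/2$ on $O_B$. By (7),

$$\psi^i_m\to\mathbf 1_{\theta=A}\ \text{ uniformly on }O_\theta\qquad(i=1,2). \tag{9}$$

In state $\theta$, both individuals give probability tending to 1 to $p\in O_\theta$. Part 1 follows.

Finally, fix $f$ and all the neighborhoods and dates chosen above. A small perturbation of the models changes the exponents $V(p-\hat p^i_\theta)+M(\xi\cdot(p-\hat p^i_\theta))^2$ by a uniformly small amount. The gap between the two bounds on $I$ in Lemma 5 remains positive. The difference between the exponents for $B$ and $A$ keeps its strict sign on $S_K$, $O_A$ and $O_B$. The point $\hat p^1_B$ stays interior to $S_0$, and each $\hat p^i_\theta$ stays interior to $O_\theta$. These are the only facts used to derive the two conclusions, so both persist. ■

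### 3.3 The Role of Repeated Resale

One might suspect that the bubble reflects a large disagreement that the individuals expect at some intermediate date. The next theorem rules this out. It also shows that the chains of resale must become arbitrarily long as the models approach each other.

Let $P^{(k)}_m$ be the supremum of $\mathbb E^\sigma[\max_i\phi^i(h_T)]$ over horizons $T$ and plans that change the holder at most $k$ times along each path. This is the value of the asset when at most $k$ resales are allowed before the final date.

**Theorem 3** *In the economies constructed for Theorem 2, let $\pi^1=\pi^2=\pi$, and fix $k\geq0$ and $\epsilon>0$. If $\hat p^2$ is sufficiently close to $\hat p^1$, then for all large $m$,*

1. *$\Pr^i\big(\sup_n|\phi^1(h_n)-\phi^2(h_n)|>\epsilon\big)<\epsilon$ for $i=1,2$;*
2. *$Q<\pi+\epsilon$ and $P^{(k)}_m<\pi+\epsilon$, whereas $P_m>1-\epsilon$.*

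The proof is in the Appendix. Part 1 is a statement about the paths that the individuals consider likely at the outset. The price also depends on the paths that a future buyer will consider likely, on those that his buyer will consider likely, and so on. Each buyer expects only a slightly different future from the previous one, but Lemma 4 shows that these differences accumulate in one direction.

## 4 Concluding Remarks

Asymptotic agreement is a natural test of whether small doubts about the meaning of evidence can be ignored. For the price of a claim that can be resold, the test is exactly right in the symmetric two-signal model. With three or more signals, an economy can pass the test, and even display expected agreement at all dates, while the price approaches the largest possible payoff.

Theorem 2 does not say that every normal density produces a bubble. The density we construct depends on the two models and is much more concentrated in one direction than in the others. The argument uses a number of resales that does not grow with $m$, but a horizon of order $m^2$; at a fixed horizon, the price converges to its value under certainty. It remains open which determining densities keep prices continuous when $L\ge3$, and how large the premium can be at a given discount rate.

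## 5 Appendix: Omitted Proofs

**Proof of Lemma 1.** Let $\Lambda^j(h)$ be the likelihood ratio of $A$ to $B$ under model $j$, and let $W=\sqrt{\Lambda^1}+\sqrt{\Lambda^2}$. Under a forecast $q$, the expected growth factor of $\sqrt{\Lambda^j}$ is $\sum_lq_l(\hat p^j_{A,l}/\hat p^j_{B,l})^{1/2}$. At $q=\hat p^1_B$ and $\hat p^j=\hat p^1$, this is strictly less than 1 by the Cauchy–Schwarz inequality.

When $W$ is small, each $q^i$ is close to $\hat p^i_B$, and $\phi^i\le\pi W^2/(1-\pi)$. So there is $\omega>0$ such that, for all $\hat p^2$ near $\hat p^1$, the function $\bar W=\min\{1,W/\omega\}$ is a supermartingale for both individuals and dominates both posteriors. Thus $Q(h)\le\bar W(h)$ for all $h$, and (3) gives

$$\pi\le Q\le\max_\sigma\mathbb E^\sigma[\bar W(h_N)].$$

As $\hat p^2\to\hat p^1$, the right side converges to $\mathbb E^1[\min\{1,2\sqrt{\Lambda^1(h_N)}/\omega\}]$. This tends to $\pi$ as $N\to\infty$, because $\Lambda^1$ tends to infinity in state $A$ and to zero in state $B$. ■

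**Proof of Lemma 3.** Let $Z_n=n(2\rho_n-1)$. Under certainty, $i$'s posterior odds equal his prior odds times $(p^i/(1-p^i))^{Z_n}$. So there is an integer $z>0$ such that both forecasts lie in $J_{\gamma/2}$ when $Z_n\le-z$, and in $1-J_{\gamma/2}$ when $Z_n\ge z$.

Let $b=\max J_{\gamma/2}$ and $\beta=(1-b)/b$, so that $1<\beta\le p^i/(1-p^i)$. While $Z_n\le-z$, the process $\beta^{Z_n}$ is a supermartingale for both individuals. If $C$ exceeds $\beta^z$ and both prior odds, then $\min\{1,C\beta^{Z_n}\}$ is a supermartingale for both and dominates both posteriors. It therefore dominates $Q(h_n)$, which proves the last assertion.

Under every plan, each signal has conditional probability at least $\min_i(1-p^i)$. A long enough initial run of signal 2 makes $C\beta^{Z_n}<1$, so (3) gives $Q<1$. The same lower bound shows that, for each $k$, the first date $\tau$ with $|Z_\tau|=z+k$ has geometric tails, uniformly in $\sigma$.

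By optional stopping and symmetry, the probability that $|Z_n|$ returns to $z$ after $\tau$ is at most $\beta^{-k}$. If it does not return, all later forecasts lie in $J_{\gamma/2}$, or all lie in $1-J_{\gamma/2}$. The difference between $\rho_N$ and the average forecast has mean zero and variance at most $1/N$. Letting $N\to\infty$ and then $k\to\infty$ proves the remaining assertion. ■

The proof of Theorem 3 uses the following bound on what one spell of ownership can do.

**Lemma A** *For each $z\in\Delta^\circ$ there are $C>1$ and $r_0>0$ with the following property. For all $r\in(0,r_0]$ and $\delta'>0$ there is $\delta>0$ such that, if at some history both posteriors give mass at least $1-\delta$ to $S(z,r)$, then each individual gives probability at least $1-\delta'$ to the event that both posteriors give mass at least $1-\delta'$ to $S(z,Cr)$ from then on. The number $\delta$ does not depend on the priors or the history.*

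**Proof.** Choose $r_0,b>0$ so that all coordinates are at least $b$ on $S(z,r_0)$, and let $C=2+\sqrt{18/b}$. If $\rho\in S(z,2r)$, $p\in S(z,r)$ and $p'\notin S(z,Cr)$, then (1) gives $D(\rho\|p)\le9r^2/b\le D(\rho\|p')$.

By Hoeffding's inequality, there is $n_0$ such that, given any $p\in S(z,r)$, with probability at least $1-\delta'/2$ the first $n$ new signals have frequency in $S(z,2r)$ for all $n\ge n_0$. On this event, (2) bounds either individual's posterior mass outside $S(z,Cr)$ by $\delta/(1-\delta)$ for $n\ge n_0$. For $n<n_0$, this mass is at most $b^{-n_0}\delta/(1-\delta)$. Choose $\delta\le\delta'/2$ small enough that both bounds are below $\delta'$. ■

**Proof of Theorem 3.** The bounds on $Q$ and $P_m$ follow from Lemma 1 and Theorem 2. For the rest, let $\delta=\epsilon/(k+5)$, and take $C$ and $r_0$ in Lemma A that work for both $z=\hat p^1_A$ and $z=\hat p^1_B$. Choose $r$ with $C^kr\le r_0$ and $S(\hat p^1_\theta,C^{k+1}r)\subset O_\theta$ for both $\theta$. Starting from $\delta_{k+1}=\delta$, use Lemma A with radius $C^jr$ and $\delta'=\delta_{j+1}$ to choose $\delta_j\le\delta_{j+1}$ for $j=k,\dots,0$.

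Call a history *$\theta$-settled* if both posteriors give mass greater than $1-\delta_0$ to $S(\hat p^1_\theta,r)$. Start from such a history and follow a plan with at most $k$ changes of holder. During each spell of ownership, signals follow the holder's own belief, so Lemma A can be applied once per spell. With probability at least $1-(k+1)\delta$, both posteriors keep mass at least $1-\delta$ on $O_\theta$ forever. By (9), for large $m$, both $\phi^i$ then stay within $2\delta$ of $\mathbf 1_{\theta=A}$.

Under certainty with $\hat p^2=\hat p^1$, the individuals are identical and all plans induce the same law. In that economy there is a date $N$ at which the history is $A$-settled with probability above $\pi-\delta$ and $B$-settled with probability above $1-\pi-\delta$. Only finitely many histories are involved. So if $\hat p^2$ is close to $\hat p^1$ and $m$ is then large, the same bounds hold under every plan, and $|\phi^1-\phi^2|<\delta$ up to date $N$. How close $\hat p^2$ must be does not depend on $f$.

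It follows that

$$P^{(k)}_m\le(\pi+\delta)+(k+1)\delta+2\delta<\pi+\epsilon.$$

Applying the same bounds to the plan in which $i$ always holds the asset gives

$${\Pr}^i\Big(\sup_n|\phi^1(h_n)-\phi^2(h_n)|>4\delta\Big)\le(k+3)\delta<\epsilon.$$

Since $4\delta<\epsilon$, Part 1 follows. ■

## 6 References

Acemoglu, Daron, Victor Chernozhukov and Muhamet Yildiz (2006): "Learning and Disagreement in an Uncertain World," MIT Department of Economics Working Paper 06-28.

Acemoglu, Daron, Victor Chernozhukov and Muhamet Yildiz (2016): "Fragility of Asymptotic Agreement under Bayesian Learning," *Theoretical Economics*, 11, 187–225.

Berk, Robert (1966): "Limiting Behavior of Posterior Distributions When the Model Is Incorrect," *Annals of Mathematical Statistics*, 37, 51–58.

Blackwell, David and Lester Dubins (1962): "Merging of Opinions with Increasing Information," *Annals of Mathematical Statistics*, 33, 882–886.

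Golub, Benjamin and Stephen Morris (2020): "Expectations, Networks, and Conventions," arXiv:2009.13802.

Han, Jungsuk and Albert Kyle (2018): "Speculative Equilibrium with Differences in Higher-Order Beliefs," *Management Science*, 64, 4317–4332.

Harrison, J. Michael and David Kreps (1978): "Speculative Investor Behavior in a Stock Market with Heterogeneous Expectations," *Quarterly Journal of Economics*, 92, 323–336.

Morris, Stephen (1996): "Speculative Investor Behavior and Learning," *Quarterly Journal of Economics*, 111, 1111–1133.

Morris, Stephen, Andrew Postlewaite and Hyun Song Shin (1995): "Depth of Knowledge and the Effect of Higher Order Uncertainty," *Economic Theory*, 6, 453–467.

Owen, Art (1988): "Empirical Likelihood Ratio Confidence Intervals for a Single Functional," *Biometrika*, 75, 237–249.

Steiner, Jakub and Colin Stewart (2015): "Price Distortions under Coarse Reasoning with Frequent Trade," *Journal of Economic Theory*, 159, 574–595.

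Werner, Jan (2017): "Speculative Bubbles, Heterogeneous Beliefs, and Learning," University of Minnesota, mimeo.

Werner, Jan (2026): "Understanding Speculative Bubbles: Insights from Theory and Empirical Research," University of Minnesota, mimeo.
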